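# The Computational Price of Covariate Shift in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström methods retain the accuracy of kernel ridge regression under certain covariate shifts, but existing guarantees do not say how much computation a given shift requires. We determine the minimax test risk attainable with $n$ labels and $T$ kernel evaluations, for arbitrary training and test covariance operators. It is an explicit function of the spectrum of the test covariance relative to the regularized training covariance, and of the training effective dimension. One algorithm, which knows neither distribution and uses no importance weights, attains it up to a universal constant in the risk and logarithmic factors in the budgets. The lower bound holds for all adaptive algorithms that access the inputs through the kernel. As a consequence, optimal prediction at a single test point can require order $n^2$ kernel evaluations, even when the shift costs only a constant factor statistically. We also show that the density ratio appearing in importance-weighted bounds can be unavoidable for cheap algorithms while being statistically irrelevant.

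## 1 Introduction

Under covariate shift, a predictor is trained on inputs from one distribution and used on inputs from another, while the law of the label given the input stays fixed [19]. For regression in a reproducing kernel Hilbert space (RKHS), the statistical side of this problem is well developed. If the model is well specified and the density ratio is bounded, unweighted kernel ridge regression (KRR) is minimax optimal [12]. Weighted and spectral methods are analyzed in [7, 10]. A comparison between the two covariance operators can replace the density ratio, which allows singular test distributions [21]. With unlimited computation, the minimax risk of a given pair of marginals has a variational characterization [17].

The computational side is less clear. Without shift, Nyström subsampling reduces the cost of a label from $n$ kernel evaluations to about the effective dimension [14, 18]. Lower bounds on kernel evaluations are known for approximating the training objective [2] and the KRR coefficients [8]. As pointed out in [8], a bound on the coefficients does not directly address predictive risk.

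Nyström methods under shift were analyzed in [15, 16] and by Della Vecchia, Mavakala Watusadisi, De Vito and Rosasco [4], whose paper is our starting point. They prove that importance-weighted Nyström KRR matches the rate of its full counterpart. For unknown weights, their bound involves the norm of $\Sigma_{te}(\Sigma_{tr}+\lambda I)^{-1}$. They close by asking what makes a shift benign or adversarial, and point to this interaction between the covariance operators. These works give sufficient conditions for particular estimators. They leave open what the best algorithm can do with a given budget, and whether savings are always possible.

**Contribution.** We answer both questions in the well-specified case.

1. The trade-off between labels, kernel evaluations and test risk is determined by the *whole spectrum* of $\Sigma_{te}(\Sigma_{tr}+\lambda I)^{-1}$, at all scales $\lambda$, together with the training effective dimension (Theorems 1 and 2). We assume no density ratio, eigenvalue decay, bounded eigenfunctions or commutativity.
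2. When bounded weights are supplied to the learner, we find the minimax rate under capacity conditions (Theorem 3). The covariance ratio sets the statistical limit, but the density ratio sets the limit over a polynomial range of budgets.
3. For some shifts, every polynomial saving over the full kernel matrix costs a polynomial loss of accuracy (Corollary 1).

**Organization.** Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the matching bounds, and Section 5 treats known weights. The proofs are in the appendices.

## 2 Background

Let $\mathcal H$ be a separable RKHS with measurable kernel $K$, and let $K_x=K(x,\cdot)$. For a positive operator $S$, write $S_\lambda=S+\lambda I$, $\|h\|_S^2=\langle h,Sh\rangle$ and $S^0=I$. The letters $c,C$ denote positive universal constants.

### 2.1 Covariate Shift Setting

The training and test marginals $\rho^{tr}$ and $\rho^{te}$ are arbitrary. Their covariance operators are
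$$A=\Sigma_{tr}=\mathbb E_{\rho^{tr}}[K_x\otimes K_x],\qquad B=\Sigma_{te}=\mathbb E_{\rho^{te}}[K_x\otimes K_x].$$
The common regression function is $f^*(x)=\mathbb E[Y\mid X=x]$. The excess risk is $\mathcal E(f)=\|f-f^*\|^2_{L^2(\rho^{te})}$, which equals $\|f-f^*\|_B^2$ for $f\in\mathcal H$.

**Assumption 1 (Boundedness).** $K(x,x)\le1$ for all $x$, and $|Y|\le1$.

**Assumption 2 (Source condition).** For a given $r\in[1/2,1]$, $f^*=A^{r-1/2}g$ with $\|g\|_{\mathcal H}\le1$.

For $r=1/2$ this says only that $\|f^*\|_{\mathcal H}\le 1$. For $r>1/2$ smoothness is measured on the training side, as in the unweighted analysis of [4, Section 6]. A *problem* consists of a kernel, two marginals and a conditional law satisfying both assumptions.

We add one to the training effective dimension and write
$$D(\lambda)=1+\operatorname{Tr}AA_\lambda^{-1},\qquad 0<\lambda\le1 .$$
The function $D$ is continuous and nonincreasing, while $\lambda D(\lambda)$ is nondecreasing and at most $2$.

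### 2.2 Learning with a Budget

Let $n,T\ge2$. An *$(n,T)$-learner* receives $n$ i.i.d. training pairs and any number of unlabeled test inputs. It reads the labels freely. It accesses the inputs only by evaluating $K$ on at most $T$ pairs of them, chosen adaptively and possibly at random. To predict at a new point $x$, it may evaluate $K$ between $x$ and every input it received, free of charge.

This covers KRR, Nyström methods with any kernel-based rule for choosing centers, stochastic gradient methods and divide-and-conquer methods. Free predictions only strengthen the lower bounds. Our algorithm does not rely on them.

## 3 Fused Nyström Regression

Different test directions need different resources. Some need many labels at a coarse resolution, and others need few labels at a fine one. We therefore compute one Nyström fit per resolution and use each only in selected directions. This allocation is in the spirit of multilevel Monte Carlo [9].

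The inputs are $n,T,r$. With sufficiently large universal constants $C_1$ and then $C_2$, set
$$\Lambda=\lceil\log_2(4n)\rceil,\qquad \mu_\ell=2^{-\ell}/\Lambda,\qquad N_\ell=\lceil C_1\Lambda/\mu_\ell\rceil\qquad(\ell\ge1).$$
Each step, and each fit in Step 4, uses fresh data.

**Step 1: centers.** Scan training inputs. Accept $x$ as a center with probability equal to the squared distance from $K_x$ to the span of the current centers. This is a rejection-sampling form of randomly pivoted Cholesky [3, 6]. After $N_\ell$ inputs, let $m_\ell$ be the number of centers, $\mathcal H_\ell$ their span and $P_\ell$ the projection onto it. Call level $\ell$ *affordable* if
$$2^{2r\ell}\le4\hat n_\ell,\qquad\text{where }\ \hat n_\ell=\min\Big\{n,\ \frac{C_2\Lambda^3T}{1+m_\ell}\Big\}. \tag{1}$$
The affordable levels form an interval $1,\dots,L$ with $1\le L\le\Lambda$. Stop as soon as the current number of centers violates (1) for the level being scanned.

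**Step 2: covariances.** Put $\varepsilon_0=2^{-2rL}$. Let $\hat A$ be the empirical covariance of $N_L$ training inputs, and $\hat B$ that of $\lceil C_1\Lambda/\varepsilon_0\rceil$ test inputs. On $\mathcal H_L$, form
$$\tilde A=P_L\hat AP_L+\mu_LI,\qquad \tilde B=P_L\hat BP_L .$$

**Step 3: allocation.** For $\varepsilon=\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots$, solve the generalized eigenproblem
$$(\tilde B-8\varepsilon\tilde A^{1-2r})u_j=\omega_j\tilde Au_j,\qquad\langle u_i,\tilde Au_j\rangle=\delta_{ij},$$
and let $I_\ell=\{j:\ 8\varepsilon2^{2r(\ell-1)}<\omega_j\le8\varepsilon2^{2r\ell}\}$. Keep the first $\varepsilon$ for which
$$I_\ell=\emptyset\ \text{ for }\ell>L,\qquad |I_\ell|\,2^{2r\ell}\le36\,\hat n_\ell\ \text{ for }\ell\le L. \tag{2}$$
Every $\varepsilon\ge1$ passes this test, because then all $\omega_j\le0$. The $\omega_j$ act as importance weights attached to directions of $\mathcal H$.

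**Step 4: fits.** For each $\ell\le L$, take $n_\ell=N_\ell+\lceil|I_\ell|\mu_\ell^{-2r}\rceil$ training pairs and compute the unweighted Nyström estimator
$$\hat f_\ell=\arg\min_{h\in\mathcal H_\ell}\ \frac1{n_\ell}\sum_i(y_i-h(x_i))^2+\mu_\ell\|h\|^2 .$$

**Step 5: fusion.** Return the minimizer $\hat f$ over $\mathcal H_L$ of
$$\Phi(h)=40\varepsilon\|\tilde A^{1/2-r}h\|^2+\sum_{\ell=1}^L\sum_{j\in I_\ell}\omega_j\langle\tilde Au_j,\,h-\hat f_\ell\rangle^2 .$$

**Computations.** In the Gram–Schmidt basis of the centers, the coordinates of $P_\ell K_x$ cost $m_\ell$ kernel evaluations. By (1), Steps 1 and 2 process at most $C\Lambda^22^{2rL}$ inputs, at a cost of at most $C\Lambda^3T2^{-2rL}$ each. By (1) and (2), $n_\ell\le C\Lambda^2\hat n_\ell$, so each fit costs at most $C\Lambda^5T$ evaluations. Steps 3 and 5 need none. The algorithm therefore always uses at most
$$C\Lambda^3n\ \text{ training pairs},\qquad C\Lambda n\ \text{ test inputs},\qquad C\Lambda^6T\ \text{ kernel evaluations}. \tag{3}$$
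Since $m_L^2\le N_Lm_L\le C\Lambda^5T$, the predictor has $\tilde O(\sqrt T)$ centers. Training takes $\tilde O(Tm_L)$ arithmetic operations and $\tilde O(m_L^2)$ memory.

## 4 Statistical Guarantees

### 4.1 The Transfer Spectrum

**Definition 1.** Let $s_1(\lambda)\ge s_2(\lambda)\ge\cdots$ be the eigenvalues of $A_\lambda^{-1/2}BA_\lambda^{-1/2}$, padded with zeros. The *transfer spectrum* is $\sigma_1=\max\{1,s_1\}$ and $\sigma_k=s_k$ for $k\ge2$. Set
$$\nu(\lambda)=\lambda^{2r}\min\Big\{n,\frac T{D(\lambda)}\Big\},\qquad k(\lambda)=\lceil\nu(\lambda)\rceil,$$
and
$$\boxed{\ \mathfrak R(n,T)=\sup\big\{\lambda^{2r}\,\sigma_{k(\lambda)}(\lambda)\ :\ 0<\lambda\le1,\ \ k(\lambda)\le D(\lambda)\big\}.\ }$$

We have $0<\mathfrak R\le1$. Since $s_1\ge\|B\|/2$, the floor on $\sigma_1$ changes $\mathfrak R$ by a factor of at most $2/\|B\|$.

The formula can be read as follows. At resolution $\lambda$, using a label costs $D(\lambda)$ evaluations, and learning one direction takes $\lambda^{-2r}$ labels. The budget thus pays for $\nu(\lambda)$ directions. The next direction keeps a training error of order $\lambda^{2r}$, which the shift multiplies by $\sigma_{k(\lambda)}(\lambda)$.

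### 4.2 Excess Risk Bounds

**Theorem 1 (Upper bound).** *For every problem and all $n,T\ge2$, fused Nyström regression stays within the budgets (3) and, with probability at least $9/10$,*
$$\mathcal E(\hat f)\le C\,\mathfrak R(n,T).$$

For the converse, fix any reference problem, with quantities $D,\sigma_k,\mathfrak R$. Let $\mathcal C$ be the class of all problems whose corresponding quantities satisfy
$$D'(\lambda)\le4D(\lambda),\qquad\sigma_k'(\lambda)\le72\,\sigma_k(\lambda)\qquad\text{for all }k\ge1,\ \lambda\in(0,1].$$
This is a capacity class in which the usual power laws are replaced by the spectra of the reference problem.

**Theorem 2 (Lower bound).** *For every reference problem and every $(n,T)$-learner, there is a problem in $\mathcal C$ on which, with probability at least $1/4$,*
$$\mathcal E(\hat f)\ge\mathfrak R(n,T)/5000 .$$
*This holds even if the learner knows the kernel and both marginals. Moreover, every problem in $\mathcal C$ satisfies $\mathfrak R'(8n,32T)\le72\,\mathfrak R(n,T)$.*

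Together, the theorems show that $\mathfrak R(n,T)$ is the minimax risk over $\mathcal C$, up to a universal constant and logarithmic factors in the budgets. The same algorithm attains it over all these classes at once. Only the budgets lose logarithms, so the result remains informative for severe shifts, where the risk decays logarithmically.

**Example 1.** Let $A$ and $B$ share eigenvectors, with eigenvalues of order $j^{-1/\beta}$ and $j^{-1/\gamma}$, where $0<\gamma\le\beta<1$. Then $D(\lambda)\asymp\lambda^{-\beta}$, and $\sigma_k(\lambda)\asymp k^{1/\beta-1/\gamma}$ for $k\le D(\lambda)$. On the range $1\le\nu\lesssim D$, the function being maximized is comparable to a maximum of two powers of $\lambda$, so only the endpoints matter. With $\alpha=2r-1+\beta/\gamma$,
$$\mathfrak R(n,T)\asymp n^{-1}+n^{-\frac{\alpha}{2r+\beta}}+T^{-\frac{2r}{2r+\beta}}+T^{-\frac{\alpha}{2r+2\beta}} .$$
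For $\gamma=\beta$ and large $T$, this is the classical rate of [1]. For $\gamma<\beta$, the limits imposed by labels and by computation can come from different resolutions.

## 5 Known Weights

Suppose now that $w=d\rho^{te}/d\rho^{tr}$ exists, and that the learner is also given $w(x_i)$ for every training input, as in the main theorem of [4]. Take $r=1/2$, $0\le\gamma\le\beta\le1$ and $144\le G\le W$. Let $\mathcal P$ be the class of problems with
$$B\preceq GA,\qquad\|w\|_\infty\le W,\qquad\operatorname{Tr}AA_\lambda^{-1}\le4\lambda^{-\beta},\qquad\operatorname{Tr}BB_\lambda^{-1}\le\lambda^{-\gamma}\qquad(0<\lambda\le1).$$
A bound on $w$ implies the same bound on the covariance ratio, but $G$ can be far smaller than $W$.

**Theorem 3.** *Let $n\ge W$, and define*
$$\phi=\max\Big\{\Big(\frac Gn\Big)^{\frac1{1+\gamma}},\ \Big(\frac{G^{1+\beta}}T\Big)^{\frac1{1+\beta+\gamma}}\Big\},\qquad\psi=\min\Big\{\Big(\frac Wn\Big)^{\frac1{1+\gamma}},\ \phi\Big\}.$$

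*(a) Every $(n,T)$-learner that is given the weights has $\mathcal E(\hat f)\ge c\psi$ with probability at least $1/4$ on some problem in $\mathcal P$.*

*(b) If $T\ge(n/W)^{\frac{1+2\gamma}{1+\gamma}}$, some learner within the budgets (3) has $\mathcal E(\hat f)\le C\psi$ with probability at least $4/5$ on every problem in $\mathcal P$.*

With unlimited computation the rate is $(G/n)^{1/(1+\gamma)}$, and $W$ plays no role. In contrast, the importance-weighted rate $(W/n)^{1/(1+\gamma)}$ of [4, Corollary 1] is optimal throughout the range
$$(n/W)^{\frac{1+2\gamma}{1+\gamma}}\ \le\ T\ \le\ G^{1+\beta}(n/W)^{\frac{1+\beta+\gamma}{1+\gamma}} .$$
Within this range, additional computation does not improve the rate. Beyond it, the learner can afford to extrapolate from the rest of the training distribution.

**Corollary 1 (Quadratic barrier).** *For $n\ge144$ and $T\ge2$ there are marginals with $B\preceq144A$ and $\rho^{te}=\delta_{x_0}$, $K(x_0,x_0)=1$, with the following property. For every $(n,T)$-learner there is an $f^*$ in the unit ball such that, with probability at least $1/4$,*
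$$(\hat f(x_0)-f^*(x_0))^2\ge c\,(n^{-1}+T^{-1/2}).$$
*Conversely, every problem with $r=1/2$, a single test point and $B\preceq144A$ has $\mathfrak R(n,T)\le C(n^{-1}+T^{-1/2})$.*

The statistical rate $1/n$ therefore requires $T\gtrsim n^2$. Up to logarithms, nothing improves on discarding all but $\sqrt T$ training points.

**Example 2.** The operators $A,B$ of Corollary 1 also arise from an easy problem. Take a training marginal with an atom of mass $1/144$ at $x_0$, and let the remaining mass supply the positive operator $A-B/144$. Averaging the labels of the inputs with $K(x_i,x_0)=1$ gives risk $O(1/n)$ from $n$ evaluations. Thus identical covariance operators can have computational costs $n$ and $n^2$. This is why Theorem 2 is stated over a class.

## 6 Conclusions and Future Work

The transfer spectrum and the training effective dimension determine the minimax trade-off between labels, kernel evaluations and test accuracy. Nyström fits suffice to attain it, once they are combined across resolutions. The available savings range from nearly linear cost to none at all.

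Our results concern well-specified models with a training-side source condition. The lower bounds apply to algorithms that see the inputs through the kernel, and do not exclude methods that exploit the coordinates of a special kernel. Misspecified models, test-side source conditions with $r>1/2$, and the removal of the logarithms in (3) are not treated here.

## References

1. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
2. N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.
3. Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.
4. A. Della Vecchia, A. Mavakala Watusadisi, E. De Vito, L. Rosasco. Computational efficiency under covariate shift in kernel ridge regression. arXiv:2505.14083, 2025.
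5. R. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS*, 1966.
6. E. Epperly, E. Moreno. Kernel quadrature with randomly pivoted Cholesky. *NeurIPS*, 2023.
7. J. Fan, Z.-C. Guo, L. Shi. Spectral algorithms under covariate shift. arXiv:2504.12625, 2025.
8. M. Fernández, D. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394, 2019.
9. M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
10. D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.
11. F. Hansen. An operator inequality. *Math. Ann.*, 1980.
12. C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 2023.
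13. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
14. C. Musco, C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
15. H. Myleiko, S. Solodky. Regularized Nyström subsampling in covariate shift domain adaptation problems. *Numer. Funct. Anal. Optim.*, 2024.
16. H. Myleiko, S. Solodky, V. Semenov. Convergence analysis of Nyström subsampling in covariate shift adaptation for misspecified case. arXiv:2606.22259, 2026.
17. R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.
18. A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
19. H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference*, 2000.
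20. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
21. K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.
22. B. Zadrozny. Learning and evaluating classifiers under sample selection bias. *ICML*, 2004.

## Appendix A. Proof of the Upper Bound

Two propositions control the centers and a single Nyström fit. A third shows that the allocation test succeeds. Standard facts are collected in Appendix D.

**Proposition 1 (Centers).** *Let $\Pi_N$ be the projection onto the orthogonal complement of the centers after $N$ scanned inputs, and let $m(N)$ be their number. Let $\lambda,\mu\in(0,1]$ and $\delta\in(0,1)$. Then*
$$\mathbb E\,m(N)\le D(\lambda)(1+\log N+\lambda N).$$
*If $N\ge\lceil2/\mu\rceil\lceil\log_2(1/(\mu\delta))\rceil$, then $\|\Pi_NA^{1/2}\|^2\le\mu$ with probability at least $1-\delta$.*

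*Proof.* Let $R_i=A^{1/2}\Pi_iA^{1/2}$, so that $0\preceq R_{i+1}\preceq R_i\preceq A$. For a new input $x$ put $v=\Pi_iK_x$. With probability $\|v\|^2$, the projection decreases by $v\otimes v/\|v\|^2$. Given the past, the acceptance probability is therefore $\operatorname{Tr}R_i$, and
$$\mathbb E[R_{i+1}\mid\text{past}]=R_i-R_i^2. \tag{4}$$

Let $e$ be a unit eigenvector of $A$ with eigenvalue $a$, and put $\alpha_i=\mathbb E\langle e,R_ie\rangle$. By (4) and Jensen's inequality, $\alpha_{i+1}\le\alpha_i-\alpha_i^2$. Hence, for $i\ge1$,
$$\alpha_i\le\frac a{1+ia}\le\max\Big\{\frac1i,\lambda\Big\}\frac a{a+\lambda}.$$
Summing over eigenvectors and over $i<N$, and using $\operatorname{Tr}R_0\le1$, gives the first claim.

Let $p\ge1$ be an integer. If $e$ is a unit eigenvector of $R_{i+1}$ with eigenvalue $a$, then $a^{p-1}\le\langle e,R_ie\rangle^{p-1}\le\langle e,R_i^{p-1}e\rangle$. Thus $\operatorname{Tr}R_{i+1}^p\le\operatorname{Tr}R_{i+1}R_i^{p-1}$. Writing $F_p(i)=\mathbb E\operatorname{Tr}R_i^p$, equation (4) gives
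$$F_{p+1}(i)\le F_p(i)-F_p(i+1).$$
Since $F_{p+1}$ is nonincreasing, summing $q$ consecutive inequalities yields $qF_{p+1}(i+q)\le F_p(i)$. By induction, $F_{p+1}(pq)\le q^{-p}$. For $q=\lceil2/\mu\rceil$, Markov's inequality gives $\mathbb P(\|R_{pq}\|>\mu)\le2^{-p}/\mu$. Take $p=\lceil\log_2(1/(\mu\delta))\rceil$. ∎

The next proposition follows the usual Nyström analysis [18], but keeps the covariance of the noise as an operator.

**Proposition 2 (One fit).** *Let $P$ be a finite-rank projection with $\|(I-P)A^{1/2}\|^2\le\mu$. Then*

*(i) $\|(I-P)f^*\|_{A_\mu}^2\le2\mu^{2r}$.*

*Suppose also that the empirical covariance $\hat A$ of $N$ training inputs satisfies $\frac12A_\mu\preceq\hat A_\mu\preceq\frac32A_\mu$. Let $S=P\hat AP+\mu I$ on the range of $P$. Then*

*(ii) $\|S^{1/2-r}Pf^*\|^2\le2$;*

*(iii) the Nyström estimator with penalty $\mu$ equals $\bar f+\zeta$, where $\bar f$ depends only on the inputs and $\|\bar f-f^*\|_{A_\mu}\le6\mu^r$. Given the inputs, $\mathbb E\zeta=0$ and $\mathbb E\,\zeta\otimes\zeta\preceq S^{-1}P/N$.*

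*Proof.* Put $Q=I-P$. By Fact 2, $QA^{2r-1}Q\preceq\mu^{2r-1}I$, so $\|Qf^*\|^2\le\mu^{2r-1}$. Together with $QA_\mu Q\preceq2\mu I$, this gives (i). Likewise $PA^{2r-1}P\preceq(PAP)^{2r-1}\preceq2S^{2r-1}$, which gives (ii).

For (iii), take $\bar f=S^{-1}P\hat Af^*$ and $\zeta=N^{-1}S^{-1}P\sum_i(y_i-f^*(x_i))K_{x_i}$. The residuals are conditionally independent and centered, with variance at most one. This proves the claims on $\zeta$. Next,
$$\bar f-Pf^*=S^{-1}(P\hat AQf^*-\mu Pf^*),\qquad\|S^{-1/2}P\hat A^{1/2}\|\le1 .$$
By (i), (ii) and $\|S^{r-1}\|\le\mu^{r-1}$,
$$\|\bar f-Pf^*\|_S\le\|Qf^*\|_{\hat A}+\mu\|S^{-1/2}Pf^*\|\le(\sqrt3+\sqrt2)\mu^r .$$
Hence $\|\bar f-f^*\|_{A_\mu}\le(\sqrt6+2+\sqrt2)\mu^r\le6\mu^r$. ∎

**The good event.** For the analysis, let the scan continue indefinitely on its own stream of inputs. Write $X\approx Y$ for $\frac12Y\preceq X\preceq\frac32Y$, and let $\hat A^{(\ell)}$ be the empirical covariance of the $\ell$-th fit. Consider the conditions:

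- (E1) $\|(I-P_\ell)A^{1/2}\|^2\le\mu_\ell$ for all $\ell\le\Lambda$.
- (E2) $1+m_\ell\le C_2\Lambda^3D(2^{1-\ell})$ for all $\ell\le\Lambda$.
- (E3) $\hat A_{\mu_L}\approx A_{\mu_L}$, $\hat B_{\varepsilon_0}\approx B_{\varepsilon_0}$, and $\hat A^{(\ell)}_{\mu_\ell}\approx A_{\mu_\ell}$ for all $\ell\le L$.

They hold together with probability at least $19/20$. Indeed, $\log(1/\mu_\ell)$ and $\log(1/\varepsilon_0)$ are $O(\Lambda)$. So (E1) and (E3) follow from Proposition 1 and Fact 1, the latter applied conditionally on earlier steps, with a union bound. Proposition 1 also gives $\mathbb E(1+m_\ell)\le C\Lambda^2D(2^{1-\ell})$, so (E2) follows from Markov's inequality and a union bound. None of these conditions involves the labels. We assume them from now on.

By (E2),
$$\hat n_\ell\ge\min\{n,T/D(2^{1-\ell})\}\ge\tfrac14\,2^{2r\ell}\,\nu(2^{1-\ell})\qquad(\ell\le\Lambda). \tag{5}$$
The function $\nu$ is continuous and strictly increasing, with $\nu(0+)=0$ and $\nu(1)\ge1$. Let $\lambda_0$ solve $\nu(\lambda_0)=1$, and note that $\lambda_0\ge1/n$. The first $\ell\ge1$ with $2^{-\ell}\le\lambda_0$ satisfies $\ell\le\Lambda$ and $\nu(2^{1-\ell})\ge1$. It is affordable by (5). Since $k(\lambda_0)=1$, we obtain
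$$2^{-L}\le\lambda_0,\qquad\mu_L\le\lambda_0/3,\qquad\varepsilon_0\le\lambda_0^{2r}\sigma_1(\lambda_0)\le\mathfrak R. \tag{6}$$

**Proposition 3 (Allocation).** *On the good event, every $\varepsilon\ge\mathfrak R$ satisfies (2). Hence Step 3 selects $\varepsilon\le2\mathfrak R$.*

*Proof.* For $t\in(0,1]$, let $d(t)$ be the number of indices $k$ with $t^{2r}s_k(t)>\varepsilon$. By the definition of $\mathfrak R$,
$$k(t)\le D(t)\quad\Longrightarrow\quad d(t)\le k(t)-1<\nu(t). \tag{7}$$

We first claim that a subspace of $\mathcal H_L$ has dimension at most $d(t)$ if its nonzero vectors satisfy
$$\|h\|_{\tilde B}^2>4\varepsilon t^{-2r}\langle h,(\tilde A+tI)h\rangle. \tag{8}$$
By (E3), the right side is at least $2\varepsilon t^{-2r}\|h\|_{A_t}^2$. The left side is at most
$$\tfrac32\|h\|_B^2+\tfrac12\varepsilon_0\|h\|^2\le\tfrac32\|h\|_B^2+\tfrac12\varepsilon t^{-2r}\|h\|_{A_t}^2 .$$
So $\|h\|_B^2>\varepsilon t^{-2r}\|h\|_{A_t}^2$, and the min–max principle proves the claim.

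Fix $\lambda\in(0,1]$, and let $V$ be the span of the $u_j$ with $\omega_j>8\varepsilon\lambda^{-2r}$. Nonzero $h\in V$ satisfy
$$\|h\|_{\tilde B}^2>8\varepsilon\langle h,(\tilde A^{1-2r}+\lambda^{-2r}\tilde A)h\rangle .$$
For all $a>0$ we have $a^{1-2r}+\lambda^{-2r}a\ge\frac12\lambda^{-2r}(a+\lambda)$, as one sees by separating $a\le\lambda$ from $a>\lambda$. Thus (8) holds on $V$ with $t=\lambda$, and
$$\dim V\le d(\lambda). \tag{9}$$

Now let $t\in[\lambda_0,1]$. On the spectral subspace of $\tilde A$ for $[0,t]$ we have $\tilde A^{1-2r}\succeq\frac12t^{-2r}(\tilde A+tI)$. So (8) holds on its intersection with $V$. On the complementary spectral subspace, (E3) and (6) give $\|h\|_A^2\ge(\frac23t-\mu_L)\|h\|^2\ge\frac t3\|h\|^2$. That subspace therefore has dimension at most $4D(t)$. It follows that
$$\dim V\le d(t)+4D(t). \tag{10}$$

If $k(\lambda)\le D(\lambda)$, then $\dim V<\nu(\lambda)$ by (7) and (9). Otherwise $k(\lambda)\ge2$ and $\nu(\lambda)>\max\{1,D(\lambda)/2\}$. By continuity, some $t\in[\lambda_0,\lambda]$ then satisfies $\nu(t)=\max\{1,D(t)/2\}$. For this $t$ we have $k(t)\le D(t)$, so (7) and (10) give $\dim V\le9\nu(t)$. In both cases,
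$$\dim V\le9\nu(\lambda).$$

Taking $\lambda=2^{1-\ell}$ and using (5) gives the second condition in (2). For $\lambda=2^{-L}\le\lambda_0$ we have $k(\lambda)=1$, so $V=\{0\}$ by (7) and (9). This is the first condition. Finally, $\varepsilon_0\le\mathfrak R$, so the search grid meets $[\mathfrak R,2\mathfrak R]$. ∎

**Proof of Theorem 1.** Let $q$ be the quadratic part of $\Phi$, obtained by setting all $\hat f_\ell$ to zero. For $h\in\mathcal H_L$,
$$\|h\|_{\tilde B}^2=8\varepsilon\|\tilde A^{1/2-r}h\|^2+\sum_j\omega_j\langle\tilde Au_j,h\rangle^2 .$$
By (2), the indices outside $I_1\cup\dots\cup I_L$ have $\omega_j\le8\varepsilon$. Since $\tilde A\preceq2I$, they contribute at most $8\varepsilon\|h\|_{\tilde A}^2\le32\varepsilon\|\tilde A^{1/2-r}h\|^2$. Hence $\|h\|_{\tilde B}^2\le q(h)$, and (E3) gives
$$\|h\|_B^2\le2\|h\|_{\tilde B}^2+\varepsilon\|h\|^2\le3q(h).$$
As $\hat f$ minimizes $\Phi\ge0$, we have $q(h-\hat f)=\Phi(h)-\Phi(\hat f)\le\Phi(h)$. Therefore
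$$\|\hat f-P_Lf^*\|_B^2\le3\,\Phi(P_Lf^*). \tag{11}$$

Condition on all inputs and on the randomness of Step 1. Write $\hat f_\ell=\bar f_\ell+\zeta_\ell$ as in Proposition 2.

*Bias.* By Bessel's inequality and parts (i) and (iii),
$$\sum_{j\in I_\ell}\langle\tilde Au_j,P_Lf^*-\bar f_\ell\rangle^2\le\|P_Lf^*-\bar f_\ell\|_{\tilde A}^2\le\tfrac32(6+\sqrt2)^2\mu_\ell^{2r}\le100\mu_\ell^{2r}.$$

*Noise.* Let $S$ be the operator of Proposition 2 for the $\ell$-th fit. By (E3), $\|h\|_{\tilde A}^2\le3\|h\|_S^2$ on $\mathcal H_\ell$. Thus
$$\mathbb E\langle\tilde Au_j,\zeta_\ell\rangle^2\le\frac1{n_\ell}\ \sup_{h\in\mathcal H_\ell,\ \|h\|_S\le1}\langle\tilde Au_j,h\rangle^2\le\frac3{n_\ell}.$$
The sum over $j\in I_\ell$ is at most $3\mu_\ell^{2r}$.

*Total.* Part (ii), applied to $\tilde A$, bounds the penalty in $\Phi(P_Lf^*)$ by $80\varepsilon$. So
$$\mathbb E\,\Phi(P_Lf^*)\le80\varepsilon+\sum_{\ell\le L}8\varepsilon2^{2r\ell}\cdot103\mu_\ell^{2r}=80\varepsilon+824\,\varepsilon L\Lambda^{-2r}\le904\,\varepsilon .$$
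Part (i) with $\mu=\lambda_0$, together with (6), gives
$$\|(I-P_L)f^*\|_B^2\le s_1(\lambda_0)\|(I-P_L)f^*\|_{A_{\lambda_0}}^2\le2\mathfrak R .$$
Combine these bounds with (11) and $\varepsilon\le2\mathfrak R$, and apply Markov's inequality at level $1/20$. ∎

## Appendix B. Proof of the Lower Bound

Hiding points in mutually orthogonal clusters is a standard source of kernel query lower bounds [2, 8]. Here the clusters are used to confound prescribed test directions. The labels alone then carry no information, and the learner must find training inputs that belong to the same cluster.

**Proposition 4 (Confounding).** *Let $A\succeq0$ have trace at most one on a separable Hilbert space $\mathcal H$. Let $\rho$ be a distribution on the unit ball of $\mathcal H$, with covariance $B$. Let $\lambda\in(0,1]$ and $\eta\in[0,1/2]$. Let $U$ be a $k$-dimensional subspace on which*
$$s\|u\|_{A_\lambda}^2\le\|u\|_B^2\le\bar s\|u\|_{A_\lambda}^2 .$$
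*Let $M$ be a multiple of $k$, with $\lambda k\le2$ and $\lambda M\le4$. Put $\bar A=A+\lambda\Pi_U$, where $\Pi_U$ projects onto $U$.*

*Then there is a finite family of problems with RKHS $\mathcal H\oplus\mathbb R^M$ and common marginals, whose covariances are $B'=B\oplus0$ and $A'$, where*
$$\tfrac{1-\eta}{72}(\bar A\oplus\lambda I)\preceq A'\preceq\tfrac18(\bar A\oplus\lambda I)+\eta B'. \tag{12}$$
*If $\eta>0$, their density ratio is at most $1/\eta$. Suppose that*
$$\lambda^{2r}\big(\min\{n,8T/M\}+8n\eta\bar s\big)\le72k. \tag{13}$$
*Then every $(n,T)$-learner, even one given the weights, has excess risk at least $s\lambda^{2r}/2304$ with probability at least $1/4$ on one of these problems.*

*Proof.* **Marginals.** Choose a basis $u_1,\dots,u_k$ of $U$ with $\langle u_i,\bar Au_j\rangle=\delta_{ij}$, and put $v_j=\bar Au_j$. By Bessel's inequality,
$$A^\circ=\bar A-\sum_jv_j\otimes v_j\succeq0,$$
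and $A^\circ$ vanishes on $U$. In particular, $\sum_j\|v_j\|^2\le\operatorname{Tr}\bar A\le3$. Every symmetric matrix is orthogonally similar to one with constant diagonal. After rotating the basis, we may therefore assume $\|v_j\|^2\le3/k$ for all $j$.

Split the *cells* $1,\dots,M$ into $k$ groups of equal size, and let $j(a)$ be the group of cell $a$. An input is a point of the unit ball of $\mathcal H\oplus\mathbb R^M$, tagged with a type. The kernel is the inner product and ignores the tag. With $a$ a uniform cell and $z$ an independent uniform sign, the training marginal is the following mixture.

| Type | Probability | Point |
|---|---|---|
| 0 | $(1-\eta)/3$ | $(\xi,0)$, where $\mathbb E\,\xi\otimes\xi=A^\circ/8$ |
| 1 | $(1-\eta)/3$ | $8^{-1/2}(\sqrt k\,v_{j(a)},\ \sqrt{\lambda M}\,e_a)$ |
| 2 | $(1-\eta)/3$ | $8^{-1/2}(0,\ z\sqrt{\lambda M}\,e_a)$ |
| 3 | $\eta$ | $(x,0)$, where $x\sim\rho$ |

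For $\xi$, draw a unit eigenvector of $A^\circ$ with probability proportional to its eigenvalue, and multiply it by $(\operatorname{Tr}A^\circ/8)^{1/2}$. Take $\xi=0$ if $A^\circ=0$. All points lie in the unit ball. The test marginal is the law of type 3. For $\eta>0$, the weight is $1/\eta$ on type 3 and zero elsewhere.

To check (12), fix $(h,g)\in\mathcal H\oplus\mathbb R^M$. Set $p_a=\sqrt k\langle v_{j(a)},h\rangle$ and $q_a=\sqrt{\lambda M}\,g_a$. Types 0, 1 and 2 contribute
$$\tfrac{1-\eta}{24}\Big(\|h\|_{A^\circ}^2+\mathbb E_a\big[(p_a+q_a)^2+q_a^2\big]\Big)$$
to the quadratic form of $A'$. We have $\|h\|_{A^\circ}^2+\mathbb Ep_a^2=\|h\|_{\bar A}^2$ and $\mathbb Eq_a^2=\lambda\|g\|^2$. Now use $\frac13(p^2+q^2)\le(p+q)^2+q^2\le3(p^2+q^2)$.

**Regression functions.** Let $\tau^2=\lambda^{2r}/288$. For $\theta\in\{\pm1\}^k$, define
$$f_\theta=\tau\Big(k^{-1/2}\sum_j\theta_ju_j,\ \ -(\lambda M)^{-1/2}\sum_a\theta_{j(a)}e_a\Big).$$
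Labels take values $\pm1$, with conditional mean $f_\theta$.

Since $\lambda\|u\|^2\le\|u\|_{\bar A}^2$ on $U$, we have $\|f_\theta\|^2\le2\tau^2/\lambda=\lambda^{2r-1}/144$. Let $\Pi$ project onto $U\oplus\mathbb R^M$. By (12), $A'\succeq(\lambda/144)\Pi$. Fact 2 gives
$$A'^{\,2r-1}\succeq\frac{\lambda^{2r-1}}{144}\,\Pi\succeq f_\theta\otimes f_\theta,$$
and hence Assumption 2.

The function $f_\theta$ vanishes on types 0 and 1. On type 2 it equals $-z\theta_{j(a)}\lambda^r/48$. With $H$ the Hamming distance,
$$\|f_\theta-f_{\theta'}\|_{B'}^2\ge4s\tau^2H(\theta,\theta')/k. \tag{14}$$

**Few points are opened.** Reveal to the learner all types, all labels, and all inputs that are not of type 2. This includes the weights. For a type 2 point, the label is a fair sign independent of the cell, under every $\theta$.

Type 2 points start *closed*. A diagonal evaluation at such a point is a known constant. An evaluation between such a point and a different point is zero unless the other point is of type 1 or 2 and has the same cell. Call the nonzero case a *hit*. *Open* a closed point, revealing its cell and sign, as soon as it takes part in a hit or in at least $M/2$ evaluations.

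At most $4T/M$ points are opened for the second reason. Now consider an evaluation between a closed point and another point. Condition on the history, on all labels and on all the other inputs. The only information about the cell of the closed point is that it differs from the cells of its earlier partners. There are fewer than $M/2$ of these. The cell is therefore uniform on more than $M/2$ values, and a hit has probability at most $2/M$. A hit opens at most two points. So the number $O$ of opened points satisfies
$$\mathbb E_\theta O\le\min\{n,8T/M\}.$$

**Information.** Define a record $Z$ in two parts. The first contains the learner's random seed, everything revealed at the start, and the cells of all type 2 points. The second lists the signs of the opened points, in order of opening. The record determines every answer the learner receives. Test points are orthogonal to type 2 points, so $Z$ also determines the predictor $\rho^{te}$-almost everywhere.

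Let $\mathbb P_\theta$ be the law of $Z$, and let $\mathbb P_0$ be its law when $f^*=0$. A sign with mean $b$ has Kullback–Leibler divergence at most $b^2$ from a fair sign. In the first part of $Z$, only the labels of type 3 have different laws. They contribute at most $n\eta\|f_\theta\|_{B'}^2\le n\eta\bar s\tau^2$.

Given the first part, the signs of the type 2 points are independent. Their means are $\pm\lambda^r/48$ under $\mathbb P_\theta$ and zero under $\mathbb P_0$. The next point to be opened, if any, is determined by the preceding record. The chain rule and (13) give
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\frac{\lambda^{2r}}{2304}\big(\mathbb E_\theta O+8n\eta\bar s\big)\le\frac k{32}.$$

**Conclusion.** Draw $\theta$ uniformly. Its coordinates are independent, so the mutual informations satisfy $\sum_jI(\theta_j;Z)\le I(\theta;Z)\le k/32$. Let $f_{\hat\theta}$ be a member of the family closest to the predictor in $L^2(\rho^{te})$. Pinsker's inequality gives $\mathbb P(\hat\theta_j\ne\theta_j)\ge\frac12-\sqrt{I(\theta_j;Z)/2}$. Hence $\mathbb EH(\hat\theta,\theta)\ge3k/8$, and $H(\hat\theta,\theta)\ge k/8$ with probability at least $1/4$. On that event, (14) yields
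$$\mathcal E(\hat f)\ge\tfrac14\|f_{\hat\theta}-f_\theta\|_{B'}^2\ge s\tau^2/8=s\lambda^{2r}/2304 .$$
The same probability bound holds for at least one fixed $\theta$. ∎

**Proof of Theorem 2.** Choose $\lambda$ such that $k=k(\lambda)\le D(\lambda)$ and $\lambda^{2r}\sigma_k(\lambda)\ge\mathfrak R/2$. Take $\eta=0$ and $M=k\lceil D(\lambda)/k\rceil$, so that $D(\lambda)\le M\le2D(\lambda)$. Then $\lambda k\le2$ and $\lambda M\le4$. The left side of (13) is at most $8\nu(\lambda)\le8k$.

Suppose first that $\sigma_k(\lambda)=s_k(\lambda)$. Apply Proposition 4 to the reference operator $A$ and the law of $K_x$ under the reference test marginal. Take $s=s_k(\lambda)$, and let $U$ be the image under $A_\lambda^{-1/2}$ of the span of the top $k$ eigenvectors of $A_\lambda^{-1/2}BA_\lambda^{-1/2}$. The resulting risk is at least $\mathfrak R/4608$.

It remains to check membership in $\mathcal C$. Since $A'\succeq(A\oplus0)/72$, we have $\sigma_j'\le72\sigma_j$ for all $j$. By (12) and Fact 3, for $t\in(0,1]$,
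$$D'(t)\le D(t)+(k+M)\frac\lambda{\lambda+t}\le D(t)+3D(\lambda)\min\{1,\lambda/t\}\le4D(t).$$
The last step uses the monotonicity of $D(t)$ and of $tD(t)$.

In the remaining case, $k=1$ and $\sigma_1(\lambda)=1$. Apply Proposition 4 with the same $M$, and with $\mathcal H=U=\mathbb R$, $A=0$, $\rho=\delta_{\sqrt\lambda}$ and $s=1$. Now $B'$ has rank one and $B'\preceq72A'$, so again $\sigma_j'\le72\sigma_j$. The bounds on $D'$ and on the risk are unchanged.

Finally, take any problem in $\mathcal C$, with budgets $(8n,32T)$. Then $\nu'\ge8\nu$. If $k'(\lambda)\le D'(\lambda)$, it follows that $\nu(\lambda)\le D(\lambda)/2$, and so $k(\lambda)\le D(\lambda)$. Also $\sigma'_{k'(\lambda)}(\lambda)\le72\sigma_{k(\lambda)}(\lambda)$. This proves the last assertion. ∎

## Appendix C. Proofs for Known Weights

**Proof of Theorem 3(a).** Note that $\psi\le1$. Set
$$k=\lfloor\psi^{-\gamma}\rfloor,\qquad b=k^{-1/\gamma},\qquad\lambda=\psi/G,\qquad M=k\lceil\lambda^{-\beta}/k\rceil,\qquad\eta=1/W,$$
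with $b=1$ if $\gamma=0$. Then $b\ge\psi$, $kb\le1$ and $k\le\lambda^{-\beta}\le M\le2\lambda^{-\beta}$.

Let $\mathcal H=U=\mathbb R^k$, and let $\rho$ be uniform on the points $\sqrt{kb}\,e_j$. Thus $B=bI$. Take $A=144B/G$. The hypothesis of Proposition 4 on $U$ holds with $s=G/145$ and $\bar s=G/144$.

The resulting problems belong to $\mathcal P$. Their weights are at most $W$. By (12), $B'\preceq GA'$ and $A'\preceq B'+\lambda I$. For $t\in(0,1]$,
$$\operatorname{Tr}BB_t^{-1}\le k(b/t)^\gamma=t^{-\gamma},\qquad\operatorname{Tr}A'(A'+tI)^{-1}\le t^{-\gamma}+3\lambda^{-\beta}(\lambda/t)^\beta\le4t^{-\beta}.$$

The inequality $\psi\le\phi$ implies $\lambda\min\{n,T/M\}\le\psi^{-\gamma}\le2k$. The inequality $\psi\le(W/n)^{1/(1+\gamma)}$ implies $\lambda n\eta\bar s\le\psi n/W\le2k$. So the left side of (13) is at most $32k$. Proposition 4 gives risk at least $\psi/(145\cdot2304)$. ∎

**Proof of Theorem 3(b).** We first show that $\mathfrak R(n,T)\le10\phi$, using only $G\ge1$, $B\preceq GA$ and the two capacity bounds. Suppose $\lambda\sigma_{k(\lambda)}(\lambda)>t>0$. Then $t<1$, and $\lambda>t/G$ because $\sigma_1\le G$. The number $\lambda s_k(\lambda)$ is at most the $k$-th eigenvalue of $B$, and $B$ has at most $2t^{-\gamma}$ eigenvalues above $t$. So $k(\lambda)\le2t^{-\gamma}$, which also holds trivially if $k(\lambda)=1$. Therefore
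$$\frac tG\min\Big\{n,\ \frac T5\Big(\frac tG\Big)^\beta\Big\}\le\nu(\lambda)\le2t^{-\gamma},$$
which forces $t\le10\phi$. If $\psi=\phi$, Theorem 1 completes the proof.

Otherwise, use rejection sampling [22]: keep each training pair with probability $w(x_i)/W$. This costs no kernel evaluations, and the retained pairs are i.i.d. from the test distribution. Run the algorithm on them with sample parameter $\lceil2n/W\rceil$. By Markov's inequality, $C\Lambda^3n$ original pairs supply enough retained pairs with probability at least $9/10$. The preceding calculation, with $A=B$, $G=1$ and $\beta=\gamma$, bounds the risk by
$$C\max\big\{(W/n)^{\frac1{1+\gamma}},\ T^{-\frac1{1+2\gamma}}\big\}.$$
Under the assumption on $T$, this is $C\psi$. ∎

**Proof of Corollary 1.** Take $\gamma=0$, $\beta=1$, $G=144$ and $W=n$ in the proof of part (a). Then $k=b=1$, so the test marginal is one point of unit norm, and $\psi\ge\frac12(n^{-1}+T^{-1/2})$. For the converse, the capacity bounds with $\beta=1$ and $\gamma=0$ hold for any single test point. The estimate $\mathfrak R\le10\phi$ therefore applies. ∎

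## Appendix D. Known Results

**Fact 1 (Covariance concentration).** Let $\hat\Sigma$ be the empirical covariance of $N$ i.i.d. vectors of norm at most one, with covariance $\Sigma$. If $\mu,\delta\in(0,1]$ and $N\ge C\mu^{-1}\log(2/(\mu\delta))$, then $\frac12\Sigma_\mu\preceq\hat\Sigma_\mu\preceq\frac32\Sigma_\mu$ with probability at least $1-\delta$.

This is Bernstein's inequality with intrinsic dimension [13, 20], applied after conjugation by $\Sigma_\mu^{-1/2}$. The centered summands have norm at most $1/\mu$. For any unit vector $e$, their second moment is dominated by $\mu^{-1}(\Sigma\Sigma_\mu^{-1}+e\otimes e)$. This operator has norm between $1/\mu$ and $2/\mu$, and intrinsic dimension at most $1+1/\mu$.

**Fact 2 (Operator inequalities).** Let $0\preceq X\preceq Y$ and $p\in[0,1]$. Then $X^p\preceq Y^p$ (Löwner–Heinz). For a projection $P$, we have $PX^pP\preceq(PXP)^p$ on the range of $P$ [11]. If $f\otimes f\preceq X$, then $f=X^{1/2}g$ for some $\|g\|\le1$ [5].

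**Fact 3 (Effective dimension).** For $t>0$, the map $X\mapsto\operatorname{Tr}X(X+tI)^{-1}$ is monotone and subadditive on positive trace-class operators. Monotonicity follows from the min–max principle. Subadditivity follows from $(X+Y+tI)^{-1}\preceq(X+tI)^{-1}$ and the same inequality with $X$ and $Y$ exchanged.
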